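# Exact Reduction of Monotone Lipschitz-Type Equilibrium Problems to Mixed Variational Inequalities: A Dichotomy between Finite and Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study when an equilibrium problem with a Lipschitz-type bifunction, convex in its second argument, is a mixed variational inequality with a convex potential. By this we mean that the two problems have the same solutions under every linear perturbation. For a continuous bifunction on a compact convex subset of $\mathbb R^n$, such a representation exists if and only if the bifunction is weakly monotone. The operator can then be chosen Hölder continuous with any prescribed exponent below one. In every infinite-dimensional Hilbert space, by contrast, we construct a continuous, strongly monotone, Lipschitz-type bifunction on a compact convex set for which no representing operator is continuous at the solution. The positive result rests on the construction of Hölder continuous monotone vector fields with prescribed bounded curl.

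**Keywords:** equilibrium problems; split equilibrium problems; Lipschitz-type bifunction; mixed variational inequality; cyclic monotonicity

**MSC:** 47H05; 47J20; 90C33; 35J60

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. The equilibrium problem [1] for a bifunction $f$ asks for $x\in C$ with
$$f(x,y)\ge 0,\quad\forall y\in C. \tag{1}$$
Explicit methods for (1) commonly rely on Mastroeni's Lipschitz-type condition [2],
$$f(x,y)+f(y,z)\ge f(x,z)-c\|x-y\|^2-c\|y-z\|^2. \tag{2}$$
Under this condition, Tran et al. [3] analyzed the extragradient method
$$\begin{cases}y_k=\arg\min\{\lambda f(x_k,y)+\frac12\|y-x_k\|^2:y\in C\},\\ x_{k+1}=\arg\min\{\lambda f(y_k,y)+\frac12\|y-x_k\|^2:y\in C\},\end{cases}$$
where $0<\lambda<1/(2c)$. Vinh and Muu [4] added an inertial term. For the split equilibrium problem of He [5], in which two problems of the form (1) are linked by a linear operator, extragradient methods were given by Kim and Dinh [6] and, with inertia, by Suantai, Petrot and Khonchaliew [7].

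The standard source of bifunctions satisfying (2) is the mixed variational inequality,
$$f(x,y)=\langle F(x),y-x\rangle+\varphi(y)-\varphi(x), \tag{3}$$
with $F$ Lipschitz and $\varphi$ convex. Both test problems in [7] have this form on their feasible sets. It is therefore natural to ask whether the bifunction framework covers more than (3). In other words, can all the nonsmoothness allowed by (2) be collected in a single convex function?

Several related results are known. A monotone equilibrium problem is an inclusion for its diagonal subdifferential [8,9], but that operator may be multivalued and discontinuous. Rockafellar [10] characterized convex subdifferentials by cyclic monotonicity. Asplund [11] and Borwein and Wiersma [12] studied the splitting of a monotone operator into a subdifferential and an acyclic monotone remainder, which comes with no continuity guarantee. The Helmholtz decomposition gives a Hölder remainder for a field with bounded curl in $\mathbb R^n$, but its potential need not be convex. Adding a quadratic would repair this if the remainder were Lipschitz. By results of Preiss [13] and McMullen [14], a Lipschitz remainder need not exist.

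In this paper, we show that the answer depends on whether $H$ is finite-dimensional. We compare problems through their solution sets under all linear perturbations (Definition 2), and we consider continuous bifunctions that are convex in the second argument and satisfy (2).

- On a compact convex subset of $\mathbb R^n$, every monotone bifunction of this class has a representation with $\varphi$ convex and $F$ Hölder continuous of any prescribed exponent $\alpha<1$. More precisely, weak monotonicity is necessary and sufficient (Theorem 2).
- In every infinite-dimensional Hilbert space, there is a strongly monotone bifunction satisfying all the assumptions of [7] for which $F$ cannot even be continuous (Theorem 3).

We do not require $F$ itself to be monotone.

Section 2 collects definitions and auxiliary facts. Section 3 proves the main theorems. Section 4 treats split problems and gives examples that delimit the finite-dimensional result.

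## 2. Preliminaries

For a matrix $M$, put $\operatorname{sym}M=(M+M^T)/2$. Matrices carry the operator norm. For a vector field $Y$, we write
$$\operatorname{curl}Y=DY-DY^T,\qquad \int_x^yY=\int_0^1\langle Y(x+t(y-x)),y-x\rangle\,dt.$$
"Periodic" means $\mathbb Z^n$-periodic.

**Definition 1.** A bifunction $f$ is *weakly monotone* on $C$ if there is $\theta\in\mathbb R$ such that
$$f(x,y)+f(y,x)\le\theta\|x-y\|^2,\quad\forall x,y\in C.$$
It is *monotone* if one can take $\theta=0$, and *strongly monotone* if one can take $\theta<0$. It is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$.

Weak monotonicity is called undermonotonicity in [15].

Every nonempty closed convex set $S\subset C$ is the solution set of the variational inequality with operator $I-P_S$, where $P_S$ is the metric projection. Comparing a single solution set is thus uninformative, and we use the following notion.

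**Definition 2.** Let $F:C\to H$, and let $\varphi:C\to\mathbb R$ be convex. The pair $(F,\varphi)$ *represents* $f$ on $C$ if, for all $p\in H$ and $x\in C$, the following statements are equivalent:
$$f(x,y)\ge\langle p,y-x\rangle,\quad\forall y\in C; \tag{4}$$
$$\langle F(x),y-x\rangle+\varphi(y)-\varphi(x)\ge\langle p,y-x\rangle,\quad\forall y\in C. \tag{5}$$

We use three assumptions.

**Assumption 1.** For each $x\in C$, the function $f(x,\cdot)$ is convex on $C$ and $f(x,x)=0$.

**Assumption 2.** $f$ is jointly weakly sequentially continuous on $C\times C$.

**Assumption 3.** Inequality (2) holds on $C$ for some $c>0$.

When $C$ is compact, Assumption 2 is ordinary continuity. In [7], it is further required that $f$ be pseudomonotone, that $f(x,\cdot)$ be subdifferentiable, and that (2) hold on $H$.

The first lemma is the dyadic argument behind the sewing lemma [16].

**Lemma 1.** *(i) Suppose that $k:C\times C\to\mathbb R$ satisfies (2) with constant $a$. If $x=x_0,\dots,x_{2^j}=y$ are equally spaced on a segment in $C$, then*
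$$k(x,y)\le\sum_ik(x_i,x_{i+1})+a\|x-y\|^2.$$
*(ii) If $f$ is weakly monotone and satisfies Assumption 3, then*
$$|f(x,y)+f(y,z)-f(x,z)|\le5c\,(\|x-y\|^2+\|y-z\|^2),\quad\forall x,y,z\in C. \tag{6}$$

**Proof.** (i) Bisecting the $2^l$ segments of level $l$ costs $2^{-l-1}a\|x-y\|^2$. Sum over $l$.

(ii) The function $k(x,y)=f(x,y)+f(y,x)$ satisfies (2) with constant $2c$. Letting $j\to\infty$ in (i) and using weak monotonicity gives $k(x,y)\le2c\|x-y\|^2$. Applying (2) to the triple $(x,z,y)$, we obtain
$$f(x,y)+f(y,z)-f(x,z)\le k(y,z)+c\|x-z\|^2+c\|y-z\|^2\le2c\|x-y\|^2+5c\|y-z\|^2.$$
The lower bound follows from (2). $\square$

We denote by $f'(x;e)$ the directional derivative of $f(x,\cdot)$ at $x$, and by $\operatorname{ri}C$ the relative interior of $C$.

**Lemma 2.** *Let $C\subset\mathbb R^n$ be compact and convex, and let Assumptions 1–3 hold. Suppose that, on each segment in $\operatorname{ri}C$ with unit direction $e$, we have $f'(x;e)+f'(x;-e)=0$ almost everywhere. Then $f$ is weakly monotone.*

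**Proof.** Let $k(x,y)=f(x,y)+f(y,x)$. Take $x$ and $x+te$ in $\operatorname{ri}C$, with $t>0$, and write $x_r=x+re$. Choose $\eta>0$ so that $x_r\in\operatorname{ri}C$ for $r$ in a neighborhood of $J=[0,t+\eta]$.

For $\tau=2^{-j}t$, put $k_\tau(r)=k(x_r,x_{r+\tau})+2c\tau^2$. This is nonnegative by (2). Each point of $J$ lies in at most $\eta/\tau+1$ of the intervals $[i\tau,i\tau+\eta]$. Hence, Lemma 1(i) gives
$$\int_0^\eta k(x_a,x_{a+t})\,da\le\Big(\frac\eta\tau+1\Big)\int_Jk_\tau(r)\,dr+2c\eta t^2.$$
Since $f$ is bounded and convex in its second argument, the quotients $f(x_r,x_{r\pm\tau})/\tau$ are uniformly bounded for small $\tau$ and $r$ near $J$. They converge to $f'(x_r;\pm e)$. A shift of the variable and dominated convergence yield
$$\frac1\tau\int_Jk_\tau(r)\,dr\to\int_J\big(f'(x_r;e)+f'(x_r;-e)\big)\,dr=0.$$
Dividing by $\eta$ and letting $\eta\to0$, we get $k(x,x+te)\le2ct^2$. Continuity extends this inequality to $C$. $\square$

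The next lemma produces bifunctions that are convex in the second argument.

**Lemma 3.** *Let $E\subset H$ be convex and $L>0$. Let $h:E\times E\to\mathbb R$ be Lipschitz on bounded sets, with*
$$|h(x,z)+h(z,y)-h(x,y)|\le L\|x-z\|\|z-y\|. \tag{7}$$
*Let $\mathcal T:E\rightrightarrows H$ have nonempty values and be bounded on bounded sets. Suppose that $h(z,y)\ge\langle p,y-z\rangle$ for all $z,y\in E$ and $p\in\mathcal T(z)$. Put*
$$g(x,y)=\sup_{z\in E,\ p\in\mathcal T(z)}\big\{h(x,z)+\langle p,y-z\rangle-2L\|z-x\|^2\big\}$$
*and $f(x,y)=g(x,y)+2L\langle x,y-x\rangle$. Then*
$$-2L\|x-y\|^2\le g(x,y)-h(x,y)\le\tfrac L4\|x-y\|^2. \tag{8}$$
*Moreover, $f$ is strongly monotone, is Lipschitz on bounded sets, satisfies Assumptions 1 and 3 on $E$ with $c=4L$, and*
$$f(x,y)\ge\langle p+2Lx,y-x\rangle,\quad\forall x,y\in E,\ p\in\mathcal T(x). \tag{9}$$

**Proof.** Put $t=\|x-y\|$ and $r=\|z-x\|$. By (7), the expression in braces is at most
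$$h(x,y)+Lr(r+t)-2Lr^2=h(x,y)+Lr(t-r).$$
This gives the upper bound in (8). The choice $z=y$ gives the lower bound. Since (7) implies $h(x,x)=0$, the choice $z=x$ gives (9), and $f(x,x)=0$. The function $g(x,\cdot)$ is convex as a supremum of affine functions.

Points with $r>2t$ do not affect the supremum. On bounded sets, $g$ is therefore a supremum of uniformly Lipschitz functions.

By (7) and (8),
$$f(x,y)+f(y,x)\le(L+\tfrac L2-2L)t^2=-\tfrac L2t^2.$$
Finally, with $a=\|x-y\|$ and $b=\|y-z\|$,
$$f(x,y)+f(y,z)-f(x,z)\ge-Lab-2L(a^2+b^2)-\tfrac L4(a+b)^2-2Lab\ge-4L(a^2+b^2).\qquad\square$$

We also need the following classical facts.

**Lemma 4.**

*(i) ([17], Chapters 3 and 6.) Let $A$ be a periodic $C^{0,1/2}$ matrix field with $\operatorname{sym}A$ positive definite. The map $(\psi,a)\mapsto\operatorname{tr}(AD^2\psi)+a$ is an isomorphism from the product of the mean-zero periodic $C^{2,1/2}$ functions with $\mathbb R$ onto the periodic $C^{0,1/2}$ functions.*

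*(ii) (Calderón–Zygmund; [18], Chapter VII.) Every periodic divergence-free $C^1$ field satisfies $\|Dv\|_{L^{2n}}\le C_n\|\operatorname{curl}v\|_{L^{2n}}$.*

*(iii) (Morrey; [17], Chapter 7.) On the $n$-torus, $W^{1,2n}$ embeds continuously into $C^{0,1/2}$.*

*(iv) (Hilbert; [19], Chapter VIII.) The $N\times N$ matrix with zero diagonal and off-diagonal entries $1/(k-l)$ has norm at most $\pi$.*

Statement (i) combines Schauder theory, which gives Fredholm index zero, with the maximum principle, which gives injectivity.

## 3. Main Results

### 3.1. Monotone Fields with Prescribed Curl

To obtain a convex potential, we will cancel the curl of a monotone field by adding another monotone field. The difficulty is to make the added field both monotone and continuous, with bounds depending only on the size of the curl.

We begin with a lower bound obtained by a Campanato-type iteration (see [20] for this technique).

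**Lemma 5.** *For each $\gamma\in(0,1)$, there is $\delta=\delta(n,\gamma)>0$ with the following property. Let $v,w$ be continuous periodic fields such that $\operatorname{div}v=0$, $v+w$ is a gradient on $\mathbb R^n$, and $\|w\|\le\delta\|v\|$ pointwise. If $d$ is the mean of $v$, then*
$$\sup_{B(p,r)}\|v\|\ge\tfrac14r^\gamma\|d\|,\quad\forall p\in\mathbb R^n,\ 0<r\le1.$$

**Proof.** On the torus, $v-d$ is orthogonal to constants and to $v+w$. Thus $\|v-d\|_{L^2}\le\|w\|_{L^2}\le\delta\|v\|_{L^2}$. For $\delta\le1/2$, this gives $\|v-d\|_{L^2}\le2\delta\|d\|$.

Let $B_k=B(p,2^{-k})$, and let $[\,\cdot\,]_k$ be the $L^2$ norm for normalized Lebesgue measure on $B_k$. Let $m_k$ be the mean of $v$ on $B_k$, and put $E_k=[v-m_k]_k$. For small $\delta$, we have $[v-d]_0\le\|d\|/2$, so
$$E_0\le\|d\|/2\le\|m_0\|.$$

Suppose that $E_k\le\|m_k\|$. Write $v+w=\nabla\theta$, and let $\nabla\theta_0$ be the orthogonal projection of $w$ onto $\nabla H_0^1(B_k)$. Since $\Delta\theta=\operatorname{div}w=\Delta\theta_0$, we have $v=q+e$ on $B_k$, where $q=\nabla(\theta-\theta_0)$ is harmonic and $e=\nabla\theta_0-w$. Moreover,
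$$[e]_k\le[w]_k\le2\delta\|m_k\|.$$
The mean of $q$ on both $B_k$ and $B_{k+1}$ is $q(p)$. Expansion in homogeneous harmonic polynomials gives
$$[q-q(p)]_{k+1}\le\tfrac12[q-q(p)]_k\le\tfrac12(E_k+[e]_k).$$
Also, $[e]_{k+1}\le2^{n/2}[e]_k$. With $\delta'=2(1+2^{n/2})\delta$, it follows that
$$E_{k+1}\le(\tfrac12+\delta')\|m_k\|,\qquad\|m_{k+1}-m_k\|\le\delta'\|m_k\|.$$
Choose $\delta$ so that $\delta'\le\min\{1/4,1-2^{-\gamma}\}$. Then $E_{k+1}\le\|m_{k+1}\|$ and $\|m_{k+1}\|\ge2^{-\gamma}\|m_k\|$.

By induction, $\|m_k\|\ge2^{-k\gamma}\|d\|/2$ for all $k$. It remains to choose $k$ with $r/2<2^{-k}\le r$. $\square$

**Theorem 1.** *For each $\alpha\in(0,1)$, there is $\varepsilon=\varepsilon(n,\alpha)>0$ with the following property. If $Z$ is a smooth periodic field with $\|\operatorname{curl}Z\|\le\varepsilon$ everywhere, then there is a periodic $C^2$ function $\zeta$ such that $T=I+Z+\nabla\zeta$ is monotone and*
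$$\|T(x)-T(y)\|\le32n\|x-y\|^\alpha\quad\text{whenever }\|x-y\|\le1. \tag{10}$$

**Proof.** We may assume $\alpha>1/2$. Put $\gamma=1-\alpha$, and choose
$$\varepsilon=\min\Big\{\frac1{8n^2},\ \frac{\delta(n,\gamma)}{2n},\ \frac1{8nC_n}\Big\}.$$
For $t\in[0,1]$, call a mean-zero periodic function $\zeta\in C^{2,1/2}$ *admissible* if $T=I+tZ+\nabla\zeta$ satisfies, everywhere,
$$\operatorname{sym}DT\succ\frac1{4n}I,\qquad\operatorname{tr}\big((DT)^{-1}\big)=n. \tag{11}$$
For gradient fields, the Legendre transform turns this equation into a Poisson equation. Here, the inverse of $T$ will play the same role.

The function $\zeta=0$ is admissible for $t=0$. We show that the set of $t$ having an admissible function is open and closed, and that admissibility implies (10).

*Step 1. An improved lower bound.* Let $\zeta$ be admissible. Write $M=DT=S+W$, where $S=\operatorname{sym}M$ and $\|W\|\le\varepsilon/2$. Both $M^{-1}$ and $S^{-1}$ have norm at most $4n$, so $\|M^{-1}-S^{-1}\|\le8n^2\varepsilon\le1$. Hence $\operatorname{tr}S^{-1}\le2n$, and therefore
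$$S\succeq\frac1{2n}I. \tag{12}$$
The strongly monotone map $T$ is a $C^1$ diffeomorphism of $\mathbb R^n$. Its inverse $R$ is $2n$-Lipschitz, and $R-I$ is periodic. With $\Omega=t\operatorname{curl}Z$, we have
$$\operatorname{div}R=n,\qquad\operatorname{curl}R=-DR^T\,\Omega(R)\,DR. \tag{13}$$

*Step 2. Openness.* The derivative of $\operatorname{tr}M^{-1}$ with respect to $\zeta$ is $\psi\mapsto-\operatorname{tr}(M^{-2}D^2\psi)$. The matrix $\operatorname{sym}(M^2)=S^2-W^TW$ is positive definite by (12). Hence $\operatorname{sym}(M^{-2})$ is positive definite as well.

By Lemma 4(i) and the implicit function theorem, for nearby $t$ we can solve $\operatorname{tr}((DT)^{-1})=a$ with some constant $a$, while keeping the strict inequality in (11). The inverse of this new map has divergence $a$ and differs from $I$ by a periodic field. Thus $a=n$.

*Step 3. Increments of the inverse.* Fix $d\in\mathbb R^n$, and put
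$$v=R(\cdot+d)-R,\qquad R_s=R+sv,\qquad w=\int_0^1DR_s^T\,\Omega(R_s)\,v\,ds.$$
The fields $v,w$ are periodic, $v$ has mean $d$, and $\operatorname{div}v=0$. Moreover, $\|w\|\le2n\varepsilon\|v\|\le\delta\|v\|$.

Write $Y=tZ$. Direct differentiation gives
$$R+DR^TY(R)=\nabla_p\big(\langle p,R\rangle-\tfrac12\|R\|^2-\zeta(R)\big),$$
$$\frac{\partial}{\partial s}\big(DR_s^TY(R_s)\big)=DR_s^T\Omega(R_s)v+\nabla\langle Y(R_s),v\rangle.$$
Subtract the first identity from its translate by $d$, and integrate the second over $s\in[0,1]$. This shows that $v+w$ is a gradient. By Lemma 5,
$$\sup_{B(p,r)}\|v\|\ge\tfrac14r^\gamma\|d\|,\quad0<r\le1. \tag{14}$$

Now take distinct $x,y$ with $\|x-y\|\le1$, and set $p=T(x)$ and $d=T(y)-T(x)$. Since $v$ is $4n$-Lipschitz, (14) yields
$$\|x-y\|=\|v(p)\|\ge\tfrac14r^{1-\alpha}\|d\|-4nr.$$
The choice $r=1$ shows that $\|d\|\le32n$. The choice $r=(\|d\|/32n)^{1/\alpha}$ then gives $\|x-y\|\ge4nr$, which implies (10).

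*Step 4. Closedness.* In this step, $C_Z$ and $c_Z$ denote positive constants that may depend on $n$, $\alpha$ and $Z$, but not on $t$, $\zeta$ or $d$. From (13),
$$\|\operatorname{curl}v\|\le4n\varepsilon\|Dv\|+C_Z\|d\|$$
pointwise. Lemma 4(ii) and the choice of $\varepsilon$ give $\|Dv\|_{L^{2n}}\le C_Z\|d\|$. Thus $DR$ is bounded in $W^{1,2n}$, and hence in $C^{0,1/2}$.

Since $v(p)=\int_0^1DR(p+sd)\,d\;ds$, the $C^{0,1/2}$ seminorm of $v$ is at most $C_Z\|d\|$. By (14),
$$\|v(p)\|\ge\big(\tfrac14r^\gamma-C_Zr^{1/2}\big)\|d\|.$$
As $\gamma<1/2$, a small fixed $r$ gives $\|v(p)\|\ge c_Z\|d\|$. Therefore $T$ is Lipschitz with constant $1/c_Z$, and $DT=(DR)^{-1}\circ T$ is bounded in $C^{0,1/2}$.

All admissible functions are thus bounded in $C^{2,1/2}$, uniformly in $t$. By the Arzelà–Ascoli theorem and (12), the set of $t$ having an admissible function is closed. It consequently contains $t=1$. $\square$

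**Corollary 1.** *Let $\alpha\in(0,1)$ and $\kappa>0$. Let $V$ be a smooth field on $\mathbb R^n$ with $\|\operatorname{curl}V\|\le\kappa$, and let $B$ be a closed ball of radius $D$. There is a monotone field $G$ on $B$ such that $V+G$ is a gradient and*
$$\|G(x)-G(y)\|\le K_0(n,\alpha)\,\kappa D^{1-\alpha}\|x-y\|^\alpha,\quad\forall x,y\in B.$$

**Proof.** After translation and scaling, $B$ has center $0$ and radius $1/8$. The field
$$V_0(x)=V(x)-\nabla\!\int_0^xV=\int_0^1t\,(\operatorname{curl}V)(tx)\,x\,dt$$
satisfies $\|V_0(x)\|\le\kappa\|x\|/2$. Take a smooth cutoff $0\le\chi\le1$ that equals one on $B$, is supported in $B(0,1/2)$, and has $\|\nabla\chi\|\le4$. Then $\|\operatorname{curl}(\chi V_0)\|\le3\kappa$.

Apply Theorem 1 to the periodic extension of $-\frac{\varepsilon}{3\kappa}\chi V_0$, and put $G=\frac{3\kappa}{\varepsilon}T$. $\square$

### 3.2. Representation in Finite Dimensions

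**Theorem 2.** *Let $C\subset\mathbb R^n$ be a compact convex set of diameter $D>0$, and let $f$ satisfy Assumptions 1–3. The following statements are equivalent:*

*(i) $f$ is weakly monotone;*

*(ii) $f$ has a representation $(F,\varphi)$ on $C$;*

*(iii) for every $\alpha\in(0,1)$, $f$ has a representation in which $\varphi$ is continuous and, for all $x,y\in C$,*
$$\|F(x)-F(y)\|\le KcD^{1-\alpha}\|x-y\|^\alpha, \tag{15}$$
$$0\le\langle F(x),y-x\rangle+\varphi(y)-\varphi(x)-f(x,y)\le KcD^{1-\alpha}\|x-y\|^{1+\alpha}. \tag{16}$$
*Here, $K=K(n,\alpha)$ depends only on $n$ and $\alpha$.*

**Proof.** Clearly, (iii) implies (ii).

Suppose that (ii) holds, and let $x\in\operatorname{ri}C$. The convex functions $f(x,\cdot)$ and $\langle F(x),\cdot\rangle+\varphi$ have the same subdifferential at $x$ relative to $C$. Hence they have the same directional derivatives, and
$$f'(x;e)+f'(x;-e)=\varphi'(x;e)+\varphi'(x;-e)$$
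for each $e$ parallel to $C$. On a segment with direction $e$, the right side vanishes outside a countable set. Lemma 2 gives (i).

Now suppose that (i) holds. Extend $f$ to $\mathbb R^n\times\mathbb R^n$ by $f(P_Cx,P_Cy)$. The extension is continuous, vanishes on the diagonal, and satisfies (6). Below, implied constants depend only on $n$.

*Step 1. Smoothing.* Let $\eta_\sigma$ be a standard mollifier supported in $B(0,\sigma)$. Define
$$f_\sigma(x,y)=\iint f(a,b)\,\eta_\sigma(x-a)\,\eta_\sigma(y-b)\,da\,db,\qquad V_\sigma(x)=(\nabla_yf_\sigma)(x,x).$$
Since $\int\nabla\eta_\sigma=0$, we may replace $f(a,b)$ by $f(a,b)-f(a,x)-f(x,b)$ in the integral for $D_x\nabla_yf_\sigma(x,y)$. It then follows from (6) that
$$\|D_x\nabla_yf_\sigma(x,y)\|=O(c)\quad\text{whenever }\|x-y\|\le\sigma. \tag{17}$$
As $D_y\nabla_yf_\sigma$ is symmetric, $\|\operatorname{curl}V_\sigma\|=O(c)$.

*Step 2. Line integrals.* Fix distinct $x,y\in C$, and let $\sigma<\|x-y\|$. Divide $[x,y]$ into $2^j$ equal segments $[x_i,x_{i+1}]$ with length in $(\sigma/2,\sigma]$. Put
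$$m_\sigma(z)=\int f(z,b)\,\eta_\sigma(z-b)\,db.$$
Using first (17) and then (6), we obtain
$$\begin{aligned}\int_{x_i}^{x_{i+1}}V_\sigma&=f_\sigma(x_i,x_{i+1})-f_\sigma(x_i,x_i)+O(c\sigma^2)\\&=f(x_i,x_{i+1})+m_\sigma(x_{i+1})-m_\sigma(x_i)+O(c\sigma^2).\end{aligned}$$
There are at most $2\|x-y\|/\sigma$ segments, and $m_\sigma\to0$ pointwise. By (6), Lemma 1(i) applies to both $f$ and $-f$ with $a=5c$. Summation therefore gives
$$\limsup_{\sigma\to0}\Big|\int_x^yV_\sigma-f(x,y)\Big|\le5c\|x-y\|^2. \tag{18}$$

*Step 3. Passage to the limit.* Fix $\bar x\in C$. On the closed ball with center $\bar x$ and radius $D$, Corollary 1 gives monotone fields $G_\sigma$ with $V_\sigma+G_\sigma=\nabla\varphi_\sigma$. Normalize them by $G_\sigma(\bar x)=0$ and $\varphi_\sigma(\bar x)=0$.

Along a sequence $\sigma\to0$, the fields $G_\sigma$ converge uniformly to a monotone field $G$ with $\alpha$-Hölder constant $O(K_0cD^{1-\alpha})$. By (18), the sequence $\varphi_\sigma(y)$ is bounded for each $y\in C$. Tychonoff's theorem supplies a pointwise cluster point $\varphi_0$, and
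$$\Big|\varphi_0(y)-\varphi_0(x)-f(x,y)-\int_x^yG\Big|\le5c\|x-y\|^2. \tag{19}$$

Put $\varphi=\varphi_0+5c\|\cdot\|^2$ and $F=-G-10cI$. Then (15) holds. The middle expression in (16) is the sum of three terms: the expression inside the absolute value in (19), the term $5c\|x-y\|^2$, and
$$\int_x^yG-\langle G(x),y-x\rangle.$$
The last term is nonnegative because $G$ is monotone, and it is bounded above by the Hölder estimate. This proves (16), which also shows that $\varphi$ is continuous.

*Step 4. Convexity and equivalence.* If $x=ty_1+(1-t)y_2$ with $y_1,y_2\in C$ and $t\in[0,1]$, then (16) gives
$$t\varphi(y_1)+(1-t)\varphi(y_2)-\varphi(x)\ge tf(x,y_1)+(1-t)f(x,y_2)\ge0.$$
Thus $\varphi$ is convex. The lower bound in (16) shows that (4) implies (5). Conversely, if (5) holds, then convexity of $f(x,\cdot)$ and the upper bound in (16) give, for $0<t\le1$,
$$f(x,y)\ge\frac{f(x,x+t(y-x))}t\ge\langle p,y-x\rangle-KcD^2t^\alpha.$$
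Letting $t\to0$ proves (4). $\square$

**Remark 1.** By Lemma 2, the conditions of Theorem 2 hold automatically if $f(x,\cdot)$ is differentiable at $x$ for every $x\in\operatorname{ri}C$. In that case, no monotonicity assumption is needed.

### 3.3. Failure of Representation in Infinite Dimensions

The following construction uses the fact that the Hilbert matrix is bounded while its triangular part grows logarithmically (see Kwapień and Pełczyński [21]). The obstruction is a violation of cyclic monotonicity [10] along a random cycle.

**Theorem 3.** *Let $H$ be an infinite-dimensional real Hilbert space. There are a bifunction $f:H\times H\to\mathbb R$ and a compact convex set $C_0\ni0$ with the following properties.*

*(i) On $H$, the bifunction $f$ is strongly monotone, is Lipschitz on bounded sets, and satisfies Assumptions 1 and 3 with $c=4\pi$. Moreover, $f(0,y)\ge0$ for all $y\in H$.*

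*(ii) If $C\supset C_0$ is closed and convex and $(F,\varphi)$ represents $f$ on $C$, then*
$$\limsup_{C_0\ni x\to0}\|F(x)-F(0)\|\ge\frac19.$$
*This conclusion needs only the implication from (4) to (5).*

**Proof.** *Step 1. The construction.* Let $N$ range over $4,8,16,\dots$. Choose mutually orthogonal subspaces $H_N\cong\mathbb R^N\times\mathbb R^N$ of $H$, and write $(\xi^N,\tau^N)$ for the component of $x$ in $H_N$. Put
$$u(x)=(|\xi_k^N|)_{N,k},\qquad\tau(x)=(\tau_k^N)_{N,k},\qquad s_N=\frac1{\sqrt N\log N},\qquad b_k=\sum_{j=1}^{k-1}\frac1j.$$
Then $\log k\le b_k\le2\log N$ for $1\le k\le N$.

Let $\Gamma$ be the block diagonal operator whose $N$-block is the matrix of Lemma 4(iv). Define $B(x)=(\Gamma u(x))_+$, with the positive part taken coordinatewise. The map $u$ is nonexpansive, and $B$ is $\pi$-Lipschitz. The vector $w$ with coordinates $w_k^N=s_N$ is square summable, because $\sum_N(\log N)^{-2}<\infty$.

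For $1\le k\le N$, define
$$P_{N,k}(x)=\frac{s_Nb_k}3\big(\sqrt N\tau_k^N-u_k^N\big)+s_N\big((\Gamma u)_k^N-s_Nb_k\big),$$
$$P'_{N,k}(x)=\frac{2s_Nb_k}3\big(\sqrt N\tau_k^N-s_N\big)+s_N\big((\Gamma u)_k^N-s_Nb_k\big).$$
Let $\mathcal P$ consist of these functions and the zero function. Each $P\in\mathcal P$ has the form
$$P(x)=\langle a_P,u(x)\rangle+\langle q_P,\tau(x)\rangle-r_P,$$
where $r_P\ge0$, and $a_P,q_P$ are supported in one block and have norm at most $2$.

The components of a fixed $x$ in $H_N$ tend to zero. Hence only finitely many of the values $P(x)$ exceed any given positive number, and the maximum in
$$\Psi(x)=\langle w,u(x)\rangle+\max_{P\in\mathcal P}P(x)$$
is attained. We call a maximizer *active* at $x$. The function $\Psi$ is Lipschitz. Put
$$h(x,y)=\langle B(x),u(y)-u(x)\rangle+\Psi(y)-\Psi(x).$$
Since
$$h(x,z)+h(z,y)-h(x,y)=\langle B(z)-B(x),u(y)-u(z)\rangle,$$
condition (7) holds with $L=\pi$.

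*Step 2. Linear minorants.* We claim that, whenever $P$ is active at $x$,
$$\lambda:=B(x)+w+a_P\ge0\quad\text{coordinatewise}. \tag{20}$$
All entries of $\Gamma$ are at least $-1$. Thus $w+a_P$ can be negative only in coordinate $(N,k)$, and only when $P=P_{N,k}$ with $b_k>0$.

In that case, $P_{N,k}(x)\ge P'_{N,k}(x)$ gives $\sqrt N\tau_k^N\le2s_N$. The inequality $P_{N,k}(x)\ge0$ then gives
$$(\Gamma u)_k^N\ge s_Nb_k-\tfrac23s_Nb_k=\tfrac13s_Nb_k.$$
The corresponding coordinate of $a_P$ is $-s_Nb_k/3$, so (20) follows.

Let $T_P(x)\in\bigoplus_NH_N$ have $\xi$-coordinates $\lambda_k^N\operatorname{sgn}\xi_k^N$, where $\operatorname{sgn}0=0$, and $\tau$-coordinates $q_P$. By (20) and convexity of the absolute value,
$$h(x,y)\ge\langle\lambda,u(y)-u(x)\rangle+\langle q_P,\tau(y)-\tau(x)\rangle\ge\langle T_P(x),y-x\rangle.$$
Apply Lemma 3 with $E=H$ and $\mathcal T(x)=\{T_P(x):P\text{ active at }x\}$, and let $f$ be the resulting bifunction. The zero function is active at the origin, and $T_0(0)=0$. This proves (i).

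*Step 3. A random cycle.* Fix $N$ and write $s=s_N$. Let $\epsilon_1,\dots,\epsilon_N$ be independent uniform signs, and let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$. Define points of $H_N$ by
$$X_0=X_{N+1}=0,\qquad X_j=s\big(\epsilon_1e_1+\dots+\epsilon_je_j,\ e_j/\sqrt N\big),\quad1\le j\le N.$$
They have norm at most $2/\log N$. Their possible values, over all $N$, therefore form a compact set. Let $C_0$ be its closed convex hull, which is also compact.

At each $X_j$ and for every $k$, we have
$$(\Gamma u)_k^N\le sb_k,\qquad\sqrt N\tau_k^N\le u_k^N\le s.$$
Functions from other blocks take the value $-r_P\le0$. Hence all members of $\mathcal P$ are nonpositive at $X_j$. For $j<N$, we have $P_{N,j+1}(X_j)=0$, so this function is active at $X_j$. The zero function is active at $X_N$. Put
$$t_j=T_{P_{N,j+1}}(X_j)\ \ (0\le j<N),\qquad t_N=T_0(X_N),\qquad\Delta_j=X_{j+1}-X_j.$$

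By (9), the point $X_j$ satisfies (4) with $p=t_j+2\pi X_j$. Apply (5) with $y=X_{j+1}$ and sum over the cycle. The values of $\varphi$ cancel, and $\sum_j\Delta_j=0$. Thus
$$\sum_{j=0}^N\langle t_j+2\pi X_j,\Delta_j\rangle\le\sum_{j=0}^N\langle F(X_j)-F(0),\Delta_j\rangle. \tag{21}$$

*Step 4. Taking expectations.* For $j<N$, both $X_j$ and $t_j$ are determined by $\epsilon_1,\dots,\epsilon_j$. With $e_0=0$,
$$\mathbb E[\Delta_j\mid\epsilon_1,\dots,\epsilon_j]=\big(0,\ s(e_{j+1}-e_j)/\sqrt N\big). \tag{22}$$
The $\tau$-part of $t_j$ is $\frac13sb_{j+1}\sqrt N\,e_{j+1}$. Hence
$$\mathbb E\sum_{j<N}\langle t_j,\Delta_j\rangle=\frac{s^2}3\sum_{k=1}^Nb_k\ge\frac{s^2N}3(\log N-1).$$
For the closing step,
$$\langle t_N,\Delta_N\rangle=-\langle B(X_N)+w,u(X_N)\rangle\ge-(\pi+1)s^2N.$$
Furthermore,
$$2\pi\sum_{j=0}^N\langle X_j,\Delta_j\rangle=-\pi\sum_{j=0}^N\|\Delta_j\|^2=-\pi s^2(2N+2)\ge-\tfrac52\pi s^2N.$$
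The left side of (21) therefore has expectation at least $s^2N(\frac13\log N-13)$.

Let $\mu_N$ be the largest value of $\|F(X_j)-F(0)\|$ over all $j$ and all signs. By (22), the right side of (21) has expectation at most
$$\mu_N\,s\big(\sqrt{2N}+\sqrt{N+1/N}\big)\le3\mu_Ns\sqrt N.$$
Since $s\sqrt N=1/\log N$, we conclude that
$$\mu_N\ge\frac19\Big(1-\frac{39}{\log N}\Big). \tag{23}$$
Letting $N\to\infty$ proves (ii). $\square$

**Remark 2.** With $C=C_0$, this bifunction satisfies all four assumptions of [7], so the constant-step methods of that paper apply to it. Convexity of the potential is what drives the obstruction. Indeed, (8) gives
$$f(x,y)=\Psi(y)-\Psi(x)+O\big((\|x\|+\|x-y\|)\|x-y\|\big),$$
so the jump at the origin is carried by the nonconvex function $\Psi$.

If weak continuity is required on the whole space, the construction still excludes any prescribed modulus of continuity.

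**Corollary 2.** *Let $H$ be infinite-dimensional, and let $\rho:[0,\infty)\to[0,\infty)$ be nondecreasing with $\rho(0+)=0$. There is a monotone bifunction satisfying Assumptions 1–3 on $H$ that has no representation, on any closed convex neighborhood of $0$, with $\|F(x)-F(0)\|=O(\rho(\|x\|))$ as $x\to0$.*

**Proof.** Put $r_N=2/\sqrt{\log N}$ and $a_N=\min\{1,\max\{r_N/2,\sqrt{\rho(r_N)}\}\}$. Let $U$ act as $a_NI$ on $H_N$ and as zero on the orthogonal complement of all the blocks. Then $U$ is a compact contraction. With $f$ from Theorem 3, the bifunction $f(Ux,Uy)$ is therefore monotone and satisfies Assumptions 1–3.

For large $N$, repeat Steps 3 and 4 with the points $X_j/a_N$ and the vectors $a_N(t_j+2\pi X_j)$. This gives
$$\sup_{\|x\|\le r_N}\|F(x)-F(0)\|\ge\frac{a_N}9\Big(1-\frac{39}{\log N}\Big).$$
Since $\rho(r_N)\le a_N^2$ for large $N$ and $a_N\to0$, the conclusion follows. $\square$

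## 4. Consequences and Examples

We first return to split problems. Let $C\subset H_1$ and $Q\subset H_2$ be compact convex sets, and let $A:H_1\to H_2$ be a bounded linear operator. For $p\in H_1$ and $q\in H_2$, consider the problem of finding $x\in C$ with $Ax\in Q$ such that
$$f(x,y)\ge\langle p,y-x\rangle,\ \ \forall y\in C,\qquad g(Ax,v)\ge\langle q,v-Ax\rangle,\ \ \forall v\in Q. \tag{24}$$
The case $p=0$, $q=0$ is the problem studied in [5–7]. We compare (24) with the split inclusion
$$p\in F(x)+\partial\varphi(x),\qquad q\in G(Ax)+\partial\psi(Ax), \tag{25}$$
which has the form considered by Moudafi [22]. Here, the convex functions $\varphi$ and $\psi$ are finite on $C$ and $Q$, respectively, and equal $+\infty$ elsewhere.

**Corollary 3.** *Let $f$ and $g$ be weakly monotone and satisfy Assumptions 1–3 on $C$ and $Q$. If $H_1,H_2$ are finite-dimensional and $0<\alpha<1$, then there are $\alpha$-Hölder operators $F,G$ and convex functions $\varphi,\psi$ such that (24) and (25) have the same solutions for all $A,p,q$. If $H_1$ is infinite-dimensional, this can fail even when $F$ is only required to be continuous.*

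**Proof.** For the first assertion, apply Theorem 2 to $f$ and to $g$; the case of a singleton is trivial. For the second, take $f$ and $C=C_0$ from Theorem 3, with $Q=\{0\}$, $g=0$, $A=0$ and $q=0$. $\square$

**Example 1 (The constant grows with the dimension).** Restrict the bifunction of Theorem 3 to the ball of radius $2/\log N$ in $H_N$. Here $n=2N$, $c=4\pi$ and $D=4/\log N$. Comparing (15) with (23) gives
$$K(2N,\alpha)\ge\frac{\log N-39}{144\pi}.$$
Thus the best constant in Theorem 2 grows at least logarithmically in $n$, for every $\alpha$.

**Example 2 (Estimate (15) fails for $\alpha=1$ in the plane).** By [14], there is a bounded function on $\mathbb R^2$ that is not the divergence of a Lipschitz field. Equivalently, there is a function $\omega$ with $|\omega|\le1$ that is not of the form $\partial_1F_2-\partial_2F_1$ with $F$ Lipschitz.

Let $V$ be a smooth field whose scalar curl is a mollification of $\omega$. After adding a multiple of $I$, we may assume that $V$ is monotone on a given disc. By Stokes' theorem, Lemma 3 applies on that disc with $h(x,y)=\int_x^yV$, $\mathcal T=V$ and $L=1$.

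By (8), any representation of the resulting bifunction satisfies $F+\nabla\varphi=V+2I$ in the interior of the disc. Hence $F$ and $V$ have the same curl. If (15) held with $\alpha=1$, the Lipschitz constant of $F$ would be independent of the disc and of the mollification. Normalizing $F(0)=0$ and applying the Arzelà–Ascoli theorem would produce a Lipschitz field with scalar curl $\omega$, a contradiction.

**Example 3 (Pseudomonotonicity does not suffice).** On $C=[0,1]$, let
$$f(x,y)=\max\{y-x,\ 2(y-x)\}.$$
This bifunction is pseudomonotone and satisfies Assumptions 1–3 for every $c>0$. However, $f(x,y)+f(y,x)=|x-y|$, so it is not weakly monotone. By Theorem 2, it has no representation.

## 5. Conclusions

On compact convex subsets of $\mathbb R^n$, monotone equilibrium problems satisfying Assumptions 1–3 are mixed variational inequalities with a convex potential and a Hölder operator of any prescribed exponent below one. In infinite-dimensional Hilbert spaces, the same class contains strongly monotone problems that have no representation with a continuous operator. In this precise sense, the Hilbert space theory of extragradient methods for bifunctions goes beyond mixed variational inequalities.

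These results concern exact representations in the original variables. They do not exclude approximate reductions, nonconvex potentials, or reformulations with additional variables. Two quantitative questions are left open. The first is the true growth of $K(n,\alpha)$, for which our proof gives a much larger bound than the logarithm in Example 1. The second is the optimal modulus of continuity of $F$ in a fixed dimension when the potential must be convex.
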